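\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Mon}{Mon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Canonical forms and complexity of code equivalence for poset metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a canonical form for linear codes over $\F_q$ relative to an arbitrary poset metric. Suppose the poset has $n$ points and levels of size at most $w$. Given the Hamming canonization of one code of length at most $w$ per level, the form is computed in time quasipolynomial in $wq$ and polynomial in $n$. Over a fixed field, code equivalence for arbitrary poset metrics thereby reduces in quasipolynomial time to the Hamming case. With no Hamming data supplied, the time is quasipolynomial in $n$, $q$ and the syndrome decoding complexity defined by Firer and Pinheiro. We also bound the difficulty of equivalence for each poset, from both sides, by one symmetry parameter. If Hamming equivalence at length $\ell$ over the fixed field requires circuits of size $2^{\ell^{\Omega(1)}}$, this determines exactly which families of posets admit a quasipolynomial test. The proofs use Babai's string algorithms and the classification of finite simple groups.
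\end{abstract}

\section{Introduction}

Brualdi, Graves and Lawrence \cite{BGL} attached a metric on $\F_q^n$ to each partial order $P$ on the coordinates. An antichain gives the Hamming metric, and disjoint chains of equal length give the Niederreiter--Rosenbloom--Tsfasman (NRT) metrics. Codes related by a linear isometry have the same metric invariants, and a decoder for one is a decoder for the other. The classification of poset codes thus begins with two tasks: to recognize equivalent codes, and to select one code from each class.

For hierarchical posets both tasks come down to the Hamming metric, since Felix and Firer \cite{FF} showed that every code is equivalent to a direct sum with one summand per level. Alves \cite{Alves} gave a standard form for NRT codes, which is not unique. Firer and Pinheiro \cite{FP} compared a general poset $P$ with its \emph{upper neighbour} $P^+$, the hierarchical poset with the same levels. They measured syndrome decoding by the table size $\mathcal O_P(C)$ of a best decomposition of $C$, and showed that $\mathcal O_{P^+}(C)\le\mathcal O_P(C)$. Their later normal form \cite{PF} is designed to display a maximal decomposition, rather than to decide equivalence.

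In the Hamming metric, equivalence is at least as hard as graph isomorphism \cite{PR}. For fixed $q$ it can be decided in deterministic time $2^{n+o(n)}$ and randomized time $2^{n/2+o(n)}$ \cite{BCGQ,Ben}; see the survey \cite{Survey}. We know of no study of its complexity for poset metrics, but two general methods apply. Let $w$ be the largest size of a level. Triangular isometries can be handled by linear algebra \cite{Ser}, so one may try all automorphisms of $P$, of which there can be $(w!)^{n/w}$. Matrix group methods \cite{Luks92,LM} give polynomial time when $w$ and $q$ are bounded.

In this work we show that, over a fixed field, the upper neighbour accounts for all the difficulty of equivalence up to quasipolynomial time. Once the Hamming problems on the levels are solved, a canonical form relative to $P$ costs $\exp((\log wq)^{O(1)})\,n^{O(1)}$ further steps (Theorem~\ref{main}). Replacing this by a polynomial would put graph isomorphism in polynomial time. Solving the Hamming problems as well costs an extra factor of at most $\min\{2^w,w^{\log_q\mathcal O_{P^+}(C)}\}$ (Theorem~\ref{codebound}). Thus the lower bound of \cite{FP} for decoding gives an upper bound for classification. Finally, a parameter $s(P)$ locates each poset: its equivalence problem contains the Hamming problem of length $s(P)$, and an extra factor $w^{2s(P)}$ suffices to solve it (Theorem~\ref{posetbound}).

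We join the levels by affine actions, as in the subspace stabilizer algorithms of Luks and Miyazaki \cite{Luks92,LM}. Those algorithms restrict the composition factors of the group, whereas large alternating groups occur here. Babai's algorithms \cite{Bab16,Bab19} allow any permutation group, but apply to strings. We pass from one setting to the other by finding a linear functional with a short orbit.

\section{Posets, level codes and canonical forms}

Let $P=([n],\preceq)$ be a poset. The \emph{level} $H_i$ consists of the points $x$ such that a longest chain with maximum $x$ has $i$ elements. We write $H_1,\dots,H_h$ for the levels and put $w=\max_i|H_i|$. In $P^+$, one point is strictly below another exactly when its level is lower. Codes are linear, vectors are columns, and $\log=\log_2$.

\subsection{Poset metrics and level codes}

The $P$-weight of $v\in\F_q^n$ is the size of the ideal generated by $\supp(v)$. By \cite{PFKH}, the group of linear maps preserving it is
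\[
GL_P=\Delta_P\rtimes\Aut(P),
\]
where $\Delta_P$ consists of the invertible matrices with $a_{xy}=0$ unless $x\preceq y$. Codes in one orbit of $GL_P$ are \emph{$P$-equivalent}. For an antichain on $\ell$ points this is the monomial group $\Mon_\ell$, and we speak of \emph{Hamming equivalence}.

Put $V_i=\F_q^{H_i}$ and $B=GL_{P^+}$. With respect to $V_1\oplus\dots\oplus V_h$, the group $B$ consists of the block upper triangular matrices $g$ whose diagonal blocks $g_i$ are monomial. Automorphisms preserve levels, so $GL_P\le B$.

\begin{definition}
Let $E=E_1\oplus\dots\oplus E_r$ and $F_i=E_1\oplus\dots\oplus E_i$. The \emph{$i$-th level code} of a subspace $D\le E$ is the projection $D_i$ of $D\cap F_i$ to $E_i$. For a code $C\le\F_q^n$ we take $E_i=V_i$.
\end{definition}

We have $\sum_i\dim C_i=\dim C$, and $(gC)_i=g_iC_i$ for $g\in B$. The $C_i$ are the summands of the form of \cite{FF} relative to $P^+$. They are far from determining the class relative to $P$.

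\begin{example}\label{graphs}
Let $P$ consist of $w$ disjoint chains of two points. To a simple graph with adjacency matrix $A$ associate $C_A=\{(Av,v):v\in\F_q^w\}$. Its level codes are always $0$ and $V_2$. An isometry replaces $A$ by $\Pi(D_1A+D_3)D_2^{-1}\Pi^{-1}$, where $\Pi$ is a permutation matrix, the $D_j$ are diagonal, and $D_1,D_2$ are invertible. Only $\Pi$ moves the nonzero off-diagonal positions. Hence two such codes are $P$-equivalent exactly when the graphs are isomorphic.
\end{example}

Following \cite{FP}, for $C\ne0$ we set
\[
\mathcal O_P(C)=\min\sum_j q^{\,|\supp D^j|-\dim D^j}.
\]
The minimum is over all $g\in GL_P$ and all decompositions $gC=\bigoplus_jD^j$ into nonzero codes with disjoint supports. In the Hamming metric, the unique finest such decomposition gives the \emph{irreducible components} of a code. They can be read from a systematic generator matrix.

\subsection{Canonical forms}

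We write $Q$ for any quantity bounded by $\exp(O((\log wq)^c))$ with absolute constants. An algorithm is \emph{fast} if it is deterministic and runs in time $Qn^{O(1)}$. Groups are given by generators, and all actions below can be evaluated by linear algebra.

\begin{definition}
Let a group $K$ act on a set $X$. An algorithm \emph{canonizes $x\in X$ under $K$} if it returns $g\in K$ and generators of the stabilizer of $x^*=gx$, where $x^*$ depends only on the action and on the orbit $Kx$. A \emph{Hamming canonization} is this output for a code under the full monomial group.
\end{definition}

\begin{theorem}[Babai \cite{Bab16,Bab19}]\label{babai}
Strings indexed by an ordered set of size $m$ can be canonized under any given subgroup of $S_m$ in deterministic time $\exp((\log m)^{O(1)})$.
\end{theorem}

Here \cite{Bab19} supplies the canonical string, and \cite{Bab16} supplies the isomorphisms between two strings.

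\begin{lemma}\label{sift}
Let $K\le B$.
\begin{itemize}
\item[(a)] A generating list of length $(nq)^{O(1)}$ that depends only on $K$ can be computed in time polynomial in $q$ and the input size.
\item[(b)] If $K$ acts on a given ordered set $\Omega$ with $|\Omega|\le Q$, there are fast algorithms to find the kernel and to canonize strings on $\Omega$ under $K$.
\end{itemize}
\end{lemma}

\begin{proof}
Form a chain $B=B_0\ge\dots\ge B_t=1$ as follows. First require the columns of the diagonal blocks, one at a time, to be those of the identity. Then require the entries above these blocks to vanish, one at a time, in order of increasing difference of levels. These conditions define subgroups, with $t\le n^2$ and successive indices at most $wq$. Sifting \cite{FHL} gives transversals for the chain $K\cap B_j$.

Fix ordered left transversals $R_j$ of $B_{j+1}$ in $B_j$. Each element of $B$ is uniquely a product $r_0\cdots r_{t-1}$ with $r_j\in R_j$. The lexicographically least element of a coset $g(K\cap B_{j+1})$ is found one factor at a time, by right multiplication with the transversals of $K$. These elements, over all $j$ and all cosets in $K\cap B_j$, prove (a).

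For (b), precede the chain by the pointwise stabilizer chain on $\Omega$. Sifting now gives the kernel and lifts elements of the induced permutation group. Apply Theorem~\ref{babai} and lift its output.
\end{proof}

From now on, each group is replaced by the list in (a), and each subspace by its reduced echelon basis, before it is used. Choices made by a deterministic subroutine then depend only on the groups and subspaces passed to it. We use two standard rules \cite{BL}.

\emph{Stages.} Let $\pi:X\to Y$ be equivariant. Canonize $\pi(x)$, obtaining $g$ and a stabilizer $K'$, and then canonize $gx$ under $K'$. This canonizes $x$ under $K$, since every element of $K$ mapping one point of the canonical fibre to another lies in $K'$.

\emph{Branches.} Let $K_0\le K$, and fix a $K_0$-invariant set $Z\subseteq X$ meeting $Kx$. For each coset $K_0t$ with $tx\in Z$, canonize $tx$ under $K_0$, obtaining $g_tx$ with $g_t\in K_0t$. This visits every $K_0$-orbit in $Kx\cap Z$, so the least result $x^*=g_{t_0}x$ is canonical. Its stabilizer is generated by its stabilizer in $K_0$ and the elements $g_tg_{t_0}^{-1}$ with $g_tx=x^*$.

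\section{Short Orbits and Gluing}

A \emph{subquotient} of a module is a quotient of a submodule. The modules that join different levels will be subquotients of monomial representations. They need not be monomial themselves, so their vectors are not directly strings. We first show that they contain short orbits.

\begin{lemma}\label{class}
Let $T$ be a nonabelian composition factor of a given subgroup of $S_m$. In time $m^{O(\log m)}$ one can find $x\in T\setminus\{1\}$ with at most $m^{O(1)}$ images under $\Aut(T)$.
\end{lemma}

\begin{proof}
A faithful permutation representation of $T$ of degree at most $m$ is computable in polynomial time \cite{Luks87,KaL}. We use the classification, with the orders, outer automorphism groups and minimal degrees in \cite[Ch.~5]{KL}.

Sporadic groups have bounded order. If $T=A_k$, then $k\le m$ and $|\Out T|\le4$, and there are fewer than $m^3$ three-cycles. If $T$ has Lie type, of rank $\ell$ over $\F_u$, then
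\[
u^\ell\le m^{O(1)},\quad |T|\le u^{O(\ell^2)},\quad |\Out T|\le m^{O(1)}.
\]
Exceptional types have bounded rank, and so have order $m^{O(1)}$. In a classical group, a long root element is represented by a matrix $1+y$ with $y$ of rank at most two. There are only $u^{O(\ell)}$ such matrices. In all cases, then, an element of a smallest nontrivial conjugacy class will do.

These estimates also give a constant $c\ge8$ such that $|T|\le m^{c\log m}$ unless $T$ is alternating. Up to this bound we search exhaustively. Above it, Kantor's algorithm \cite{Kan} finds the natural action in polynomial time, and we take a three-cycle.
\end{proof}

\begin{proposition}\label{short}
Let $G\le\Mon_d$, let $W\ne0$ be a given subquotient of the $G$-module $\F_q^d$, and put $m=dq$. A nonzero $v\in W$ with $|Gv|\le m^{O(\log m)}$ can be found in deterministic time $m^{O(\log m)}$.
\end{proposition}

\begin{proof}
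The group $G$ permutes the nonzero multiples of the basis vectors faithfully, so $G\le S_m$. We maintain a subgroup $G'$ and a nonzero $G'$-submodule $W'$ of $W\otimes\overline{\F}_q$, starting with $G$ and the whole space.

A round begins by replacing $W'$ with an irreducible submodule. Let $\rho$ be the representation on it and $N\le d$ its dimension. If $N=1$ we stop. Otherwise we shall find a subspace $U\le W'$ with
\begin{equation}\label{halve}
0<\dim U\le N/2,\qquad |\{gU:g\in G'\}|\le m^{O(1)}.
\end{equation}

Take a chief series of $G'$. Let $L$ be its smallest term not acting by scalars, and $M$ the preceding term. The elements of $L$ acting by scalars form a normal subgroup of $G'$ that contains $M$ and is not $L$. Hence it is $M$.

Suppose first that $\rho(L)$ is abelian. The direct sum of its common eigenspaces is nonzero and $G'$-invariant, so it is $W'$. There are between $2$ and $N$ of them, and irreducibility makes $G'$ permute them transitively. Any one satisfies (\ref{halve}).

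Suppose now that $\rho(L)$ is not abelian. We find $x\in L\setminus M$ such that $xM$ has $m^{O(1)}$ conjugates in $G'/M$.
\begin{itemize}
\item If $L/M$ is abelian, commutators in $L$ act by scalars. Thus $\rho(yxy^{-1})=\chi_x(y)\rho(x)$ for $x,y\in L$, where $\chi_x$ is a character of $L$. The kernel of the homomorphism $x\mapsto\chi_x$ is normal in $G'$, contains $M$ and is not $L$, so it is $M$. Representatives of $L/M$ therefore give eigenvectors in $\End(W')$ with distinct characters. These are linearly independent, so $|L/M|\le N^2$. Any $x\in L\setminus M$ will do.
\item Otherwise $L/M\cong T^r$, with $T$ nonabelian simple and $r\le\log m!\le m^2$. Apply Lemma~\ref{class} to one factor. Conjugation permutes the factors, so the resulting element has at most $rm^{O(1)}$ conjugates.
\end{itemize}
Let $\lambda$ be an eigenvalue of the nonscalar operator $\rho(x)$. The kernel and image of $\rho(x)-\lambda$ are nonzero, and their dimensions add to $N$. Let $U$ be one of dimension at most $N/2$. Then $gU$ is the kernel, respectively the image, of $\rho(gxg^{-1})-\lambda$. Operators from one coset of $M$ are scalar multiples of a single operator, which has at most $N$ eigenvalues. Each coset thus contributes at most $N$ such subspaces. This proves (\ref{halve}).

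Replace $W'$ by $U$ and $G'$ by the stabilizer of $U$. After at most $\log d$ such replacements, we reach a line $\langle v'\rangle$ whose group $G'$ has index $m^{O(\log m)}$ in $G$. The group $G'$ acts on this line through a cyclic group of scalars. A generator $\zeta$ of that group is an eigenvalue of a monomial matrix. Hence $\zeta^j\in\F_q^\times$ for some cycle length $j\le d$, and $\zeta$ has order at most $m$. So $|Gv'|\le m^{O(\log m)}$. Expand $v'$ in a basis of its field of definition over $\F_q$. Any nonzero coefficient $v\in W$ is fixed by the stabilizer of $v'$, as required.

As for the time, chief series and composition series take polynomial time \cite{KaL,Luks87}. Irreducible submodules and polynomial factorizations take deterministic time polynomial in the characteristic and the input size \cite{Ron}. Each round needs at most two field extensions of degree at most $d$, one to split a module and one for an eigenspace. The total degree is thus $d^{O(\log d)}$. Stabilizers are found by listing the orbit in (\ref{halve}) and sifting Schreier generators.
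\end{proof}

\begin{example}
The bound is sharp. Let $GL_{2j}(2)$ permute the $d=2^{2j}$ binary vectors, and let $W$ be the space of Boolean functions of degree at most $j$, modulo those of smaller degree. Take $v\ne0$, say with coefficient $1$ at $x_1\cdots x_j$. Substitute $x_a\mapsto x_a+\sum_{b>j}t_{ab}x_b$ for all $a\le j$. This adds $t_{ab}$ to the coefficient of $x_bx_1\cdots x_j/x_a$. Hence the orbit of $v$ has at least $2^{j^2}=d^{(\log d)/4}$ elements.
\end{example}

\subsection{Affine actions}

\begin{proposition}\label{affine}
Let $K\le B$ act affinely on an affine space $X$ over $\F_q$. Suppose its space of directions $W$ is given as a subquotient of a monomial representation of $K$ of degree at most $w^2$. Then a fast algorithm canonizes points of $X$ under $K$.
\end{proposition}

\begin{proof}
There is nothing to do if $W=0$. Otherwise the dual $W^*$ is a nonzero subquotient of the dual monomial representation. Proposition~\ref{short}, applied to the image of $K$ there, gives $0\ne\lambda\in W^*$ with $|K\lambda|\le Q$. This choice does not involve the point to be canonized.

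Let $\Omega$ be the set of affine functions $X\to\F_q$ with linear part in $K\lambda$, ordered by their coefficients. It has $q|K\lambda|$ elements, and $K$ permutes it by $(gf)(x)=f(g^{-1}x)$. The map $x\mapsto(f(x))_{f\in\Omega}$ is equivariant. Canonize this string by Lemma~\ref{sift}.

The fibre of the canonical string is an affine subspace whose directions form the proper submodule $\bigcap_{\mu\in K\lambda}\ker\mu$. The hypotheses hold for this fibre and the stabilizer of the string. We continue by stages, and reach a single point after at most $w^2$ stages.
\end{proof}

\subsection{Gluing the levels}

\begin{proposition}\label{glue}
Let $K\le B$ act on $E=E_1\oplus\dots\oplus E_r$ by block upper triangular matrices with monomial diagonal blocks, where $\dim E\le n$ and $1\le\dim E_i\le w$. A fast algorithm canonizes under $K$ any subspace $D\le E$ whose level codes are invariant under the diagonal blocks of $K$.
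\end{proposition}

\begin{proof}
For $a\le b$, let $D[a,b]$ be the image of $D\cap F_b$ in $F_b/F_{a-1}$, where $F_0=0$. It depends equivariantly on $D$. Moreover $D[a,a]=D_a$ and $D[1,r]=D$. We canonize these subspaces by stages, in order of increasing $b-a$.

When we reach $a<b$, the current group fixes $D[a,b-1]$ and $D[a+1,b]$. Inside $F_b/F_{a-1}$ put
\[
Y=D[a,b],\quad U=F_a/F_{a-1},\quad U'=F_{b-1}/F_{a-1},
\]
so that $U\le U'$. Let $S=Y\cap U'$ and $T=Y+U$. Then $S=D[a,b-1]$, and $T$ is the preimage of $D[a+1,b]$. Both are fixed by the current group. By the modular law,
\[
Y\cap(S+U)=S,\qquad T\cap U'=S+U.
\]

The first identity says that $Y/S$ is a complement of $(S+U)/S$ in $T/S$. Such complements correspond to linear sections of $T/S\to T/(S+U)$. The sections form an affine space with directions
\[
W=\Hom\bigl(T/(S+U),\,(S+U)/S\bigr),
\]
and the current group acts on it affinely, by conjugation.

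Give each $E_i$ the action of the diagonal block. Then $(S+U)/S$ is a quotient of $E_a$, and the second identity makes $T/(S+U)$ a submodule of $E_b$. Hence $W$ is a quotient of $\Hom(E_b,E_a)$. That module is monomial in the basis of matrix units and has dimension at most $w^2$. Proposition~\ref{affine} therefore canonizes $Y$. There are fewer than $n^2$ pairs $(a,b)$.
\end{proof}

\section{Hierarchical Bounds for Complexity of Code Equivalence}

\subsection{Reduction to the upper neighbour}

The levels of $P$ cannot in general be permuted independently. We must therefore canonize a level code under a subgroup of the monomial group.

\begin{lemma}\label{sub}
Given a Hamming canonization of $D\le V_i$, a fast algorithm canonizes $D$ under any $K\le B$, acting through its $i$-th diagonal block.
\end{lemma}

\begin{proof}
We know the Hamming canonical form $D^\circ$, its stabilizer $A$, and a monomial matrix $u$ with $D=uD^\circ$. Let $K\times A$ act on monomial matrices by $(g,a)u=g_iua^{-1}$. The orbit of $u$ depends only on the $K$-orbit of $D$.

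Let $\Gamma$ be the set of nonzero multiples of the basis vectors of $V_i$. The graph of $u$, as a permutation of $\Gamma$, is a binary string on $\Gamma\times\Gamma$. Lemma~\ref{sift} applies to $K\times A$ after adding one level, and gives a canonical $u^*=g_iua^{-1}$. Then $g_iD=u^*D^\circ$ is canonical. An element $g'\in K$ fixes this code exactly when $(u^*)^{-1}g'_iu^*\in A$. Its stabilizer is thus the projection to $K$ of the stabilizer of $u^*$.
\end{proof}

\begin{theorem}\label{main}
There are deterministic algorithms that do the following in time $\exp(O((\log wq)^c))\,n^{O(1)}$, for every poset $P$, with $c$ an absolute constant.
\begin{itemize}
\item[(a)] Given $C\le\F_q^n$ and a Hamming canonization of each level code, canonize $C$ under $GL_P$.
\item[(b)] Given $C,C'\le\F_q^n$ and an oracle deciding Hamming equivalence over $\F_q$ at lengths up to $2w^2$, decide whether $C$ and $C'$ are $P$-equivalent, and find an isometry if they are.
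\end{itemize}
\end{theorem}

\begin{proof}
(a) We first compute $\Aut(P)$. Start from $\prod_i\mathrm{Sym}(H_i)\le B$. For each pair $a<b$, use Lemma~\ref{sift} to pass to the stabilizer of the order relation on $H_a\times H_b$. Adjoining generators of the diagonal group and the elementary matrices at positions $x\prec y$ gives $GL_P$.

Now canonize $C_1,\dots,C_h$ by stages, using Lemma~\ref{sub}. When a stage replaces $C$ by $gC$, the given Hamming canonization of $C_i$ yields one of $g_iC_i$. After these stages the current group fixes all level codes, and Proposition~\ref{glue} finishes the computation.

(b) If some $C_i$ and $C'_i$ are inequivalent, the answer is no. Otherwise it suffices to find, for each $i$, a monomial equivalence between them and generators of the monomial stabilizer of $C'_i$. We may then declare $C'_i$ to be the canonical form of its class at level $i$, run (a) on both codes, and compare.

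These data follow by a standard self-reduction (compare \cite{BMPW,Maz}). Two codes of dimension $k$ are Hamming equivalent exactly when their multisets of generator columns, taken up to nonzero scalars, are related by $GL_k(q)$. Suppose we prescribe images $x_j\mapsto y_j$ for some coordinates. Colour each distinct column by its multiplicity and by the set of $j$ for which it occurs at $x_j$, or at $y_j$ in the second code. Number the at most $2w$ colours, and use these numbers as new multiplicities. The resulting codes have length at most $2w^2$. They are equivalent exactly when the prescription extends to an equivalence.

Extending prescriptions one coordinate at a time gives the permutation of an equivalence. It also gives transversals for the point stabilizer chain of the group of permutations induced by automorphisms. For a fixed permutation, write both codes in systematic form on the same information set. The scalars then satisfy equations $a'_{xy}=t_x^{-1}a_{xy}t_y$. We solve these along a spanning forest of the nonzero entries, with one free scalar per tree. The free scalars also give the diagonal automorphisms.
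\end{proof}

Part (b) needs only the isomorphism test of \cite{Bab16}. At each stage one maps the string of $C$ to the string of $C'$ and passes to the stabilizer of the latter. Since antichains are posets, we obtain the following.

\begin{corollary}
For fixed $q$, code equivalence with the poset as part of the input is equivalent, under quasipolynomial-time Turing reductions, to Hamming code equivalence.
\end{corollary}

By Example~\ref{graphs}, a polynomial bound in Theorem~\ref{main}(a) would give a polynomial algorithm for graph isomorphism.

\begin{remark}
The canonical code $C$ can be made to display a maximal decomposition in the sense of \cite{FP,PF}, by the usual idempotent argument. Let $\mathcal A$ be the algebra of matrices supported on $\preceq$ that map $C$ into itself. Taking diagonals is a homomorphism with nilpotent kernel. Its image is spanned by the coordinate projections $\pi_j$ of a partition of $[n]$. Lift these to orthogonal idempotents $e_j\in\mathcal A$ with sum $1$, and put $u=\sum_j\pi_je_j\in\Delta_P$. Since $ue_j=\pi_ju$, the code $uC$ splits along the partition.

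If $aC$ splits along a set $Y$ for some $a\in\Delta_P$, then $a^{-1}\pi_Ya\in\mathcal A$, so $Y$ is a union of parts. Automorphisms of $P$ only relabel the parts. Hence no equivalent code splits further. This procedure is fast and depends only on $P$ and $C$, so $uC$ is again canonical.
\end{remark}

\subsection{Bounds for a given code}

We now remove the Hamming data. The next lemma is the canonical version of Babai's information set algorithm \cite{BCGQ}.

\begin{lemma}\label{ham}
Let $D$ have length at most $w$ and irreducible components with parameters $[\ell_j,k_j]$. A Hamming canonization of $D$ can be computed in time $Q\max_j\binom{\ell_j}{k_j}$, where an empty maximum is $1$.
\end{lemma}

\begin{proof}
For an $[\ell,k]$ component, branch over $K_0=\Mon_k\times\Mon_{\ell-k}$, which has index $\binom{\ell}{k}$ in $\Mon_\ell$. Take for $Z$ the codes whose first $k$ coordinates are an information set. These are the graphs of the elements of $\Hom(\F_q^k,\F_q^{\ell-k})$, a monomial $K_0$-module. Proposition~\ref{affine} handles each branch.

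Arrange the canonized components in sorted order, followed by the zero coordinates. The stabilizer is generated by the stabilizers of the components, the exchanges of equal components, and the monomial group of the zero coordinates.
\end{proof}

\begin{theorem}\label{codebound}
For every poset $P$, a nonzero code $C$ can be canonized under $GL_P$ in deterministic time
\[
\min\bigl\{2^w,\;w^{\log_q\mathcal O_{P^+}(C)}\bigr\}\,Q\,n^{O(1)}.
\]
In particular, the time is quasipolynomial in $n$, $q$ and $\mathcal O_P(C)$.
\end{theorem}

\begin{proof}
Let $[\ell,k]$ be the parameters of an irreducible component of a level code. We have $\binom{\ell}{k}\le\min\{2^w,w^{\ell-k}\}$. By Theorem~\ref{main} and Lemma~\ref{ham}, it suffices to show that $q^{\ell-k}\le\mathcal O_{P^+}(C)$.

Take $g\in B$ and a decomposition $gC=\bigoplus_jD^j$ with disjoint supports. Then $g_iC_i=\bigoplus_j(D^j)_i$, where $(D^j)_i$ is supported in $H_i\cap\supp D^j$. The integers
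\[
r_{ij}=|H_i\cap\supp D^j|-\dim(D^j)_i
\]
are nonnegative, and $\sum_ir_{ij}=|\supp D^j|-\dim D^j$. The image of our component is a component of some $(D^j)_i$. Therefore $\ell-k\le r_{ij}\le|\supp D^j|-\dim D^j$, which gives the inequality. The last assertion follows from $\mathcal O_{P^+}(C)\le\mathcal O_P(C)$.
\end{proof}

For fixed $q$, NRT codes with $w$ chains of any length are thus canonized in time $2^{w+o(w)}n^{O(1)}$. The time is polynomial for all posets with $w=O(\log n)$.

Over $\F_2$ and $\F_3$ one can say more, by combining Proposition~\ref{affine} with the orthogonal projections used in \cite{BOS}. The \emph{hull} of a code $D$ is $D\cap D^\perp$.

\begin{corollary}
Let $q\in\{2,3\}$. In Theorem~\ref{main}(a), Hamming canonizations of the hulls of the level codes suffice. For every $P$ and $k$, all but a fraction $3/n$ of the $[n,k]$ codes are canonized in time quasipolynomial in $n$, with no data supplied.
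\end{corollary}

\begin{proof}
Monomial matrices over these fields preserve the standard bilinear form. Let $D\le\F_q^\ell$ be a level code, and canonize its hull $R$ as a first stage. We have $R^\perp/R=D/R\oplus D^\perp/R$. The projection onto the first summand determines $D$, and it is equivariant under the stabilizer of $R$. It lies in $\End(R^\perp/R)$, a subquotient of $\End(\F_q^\ell)$. Proposition~\ref{affine} completes the Hamming canonization of $D$.

If $C$ is uniform, then $D$ is uniform given its dimension $j$. A nonzero vector $v$ lies in $R$ only if $v\in D\le v^\perp$. This has probability at most $q^{j-\ell}q^{1-j}$. So the expected value of $|R|-1$ is at most $q$. By Markov's inequality, all hulls have size at most $n^2$ with probability at least $1-q/n$. Lemma~\ref{ham} then canonizes each of them in time $Qw^{2\log n}$.
\end{proof}

\subsection{Bounds for a given poset}

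Large levels alone do not make equivalence difficult. The poset must also have enough symmetry.

\begin{definition}
Let $s(P)$ be the largest $s$ for which some level contains disjoint nonempty sets $X_1,\dots,X_s$ such that every permutation of these sets is induced by an automorphism of $P$.
\end{definition}

\begin{example}
For hierarchical and NRT posets, $s(P)=w$. For the Boolean lattice on $n\ge2$ points, $s(P)=\log n$. For a complete binary tree with more than one point, $s(P)=2$, although $w>n/2$.
\end{example}

\begin{theorem}\label{posetbound}
Let $P$ be any poset and $s=s(P)$.
\begin{itemize}
\item[(a)] There is a linear embedding $\iota:\F_q^s\to\F_q^n$ such that $D,D'$ are Hamming equivalent if and only if $\iota D,\iota D'$ are $P$-equivalent.
\item[(b)] Every code can be canonized under $GL_P$ in deterministic time $w^{2s}Qn^{O(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
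(a) The sets $X_j$ have equal size. Let $\iota v$ be equal to $v_j$ on $X_j$ and to zero elsewhere. Every monomial map of $\F_q^s$ is induced by an automorphism of $P$ followed by a diagonal matrix. This proves one direction.

Conversely, $\iota D$ is supported on one level and is its own level code there. So $P$-equivalence of $\iota D$ and $\iota D'$ implies their Hamming equivalence. Their nonzero generator columns are those of $D$ and $D'$, each repeated $|X_1|$ times. Hence $D$ and $D'$ are equivalent.

(b) Each $K\le GL_P$ permutes the coordinates, through its diagonal blocks, by automorphisms of $P$. Suppose it induces a primitive group $G$ on a family of $b\ge2$ disjoint nonempty subsets of one level. We claim that
\begin{equation}\label{prim}
|G|\le b^e,\qquad e=2s+\log w+7.
\end{equation}
By Mar\'oti's theorem \cite{Mar}, there are three cases. Either $|G|<b^{1+\log b}$, or $G$ is one of $M_{11},M_{12},M_{23},M_{24}$ in its $4$-transitive action, or $A_k^r\le G\le S_k\wr S_r$ in the product action on $r$-tuples of $t$-subsets of $[k]$, with $1\le t\le k/2$. The first two cases satisfy (\ref{prim}).

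In the third case, fix a $(t-1)$-set $R$ and two further points of $[k]$. Consider the tuples with first entry $R\cup\{i\}$ and all other entries fixed, where $i$ ranges over the remaining $k-t-1$ points. The first factor $A_k$ permutes these tuples in every possible way, using the two spare points to correct parity. Thus $k-t-1\le s$, and $k\le2s+2$. Since $k^r\le b$, we get $|G|\le k^{kr}r!\le b^{k+\log b}$. This proves (\ref{prim}).

We now apply Luks's recursion \cite{Luks82}. Its input is a group $K\le GL_P$, a $K$-invariant subset $Y$ of a level, and a code $D\le\F_q^Y$.
\begin{itemize}
\item If $|Y|=1$, then $K$ fixes $D$ and we are done.
\item If $K$ has orbits $Y_1,\dots,Y_r$ with $r\ge2$, order them by their least points and put $E_j=\F_q^{Y_j}$. Canonize the level codes of $D$ recursively, by stages. Then apply Proposition~\ref{glue}.
\item Otherwise choose a system of $b\ge2$ blocks on which $K$ acts primitively, allowing singletons. Branch over all cosets of the kernel of this action.
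\end{itemize}
By induction on $y=|Y|$, the recursion has at most $y^{e+1}$ leaves. In the second case, $\sum_j|Y_j|^{e+1}\le y^{e+1}$. In the third case, the orbits $Y_j$ of the kernel have size at most $y/b$, so (\ref{prim}) gives at most
\[
b^e\sum_j|Y_j|^{e+1}\le b^e(y/b)^e\,y=y^{e+1}
\]
leaves. Each internal node has at least two children, and the work per child is fast. Since $w^{\log w+8}\le Q$, the total time is $w^{2s}Qn^{O(1)}$. We use this procedure in place of Lemma~\ref{sub} in the proof of Theorem~\ref{main}(a).
\end{proof}

\begin{corollary}\label{dich}
Fix $q$. Assume that for some $\varepsilon>0$ and all large $\ell$, deciding Hamming equivalence over $\F_q$ at length $\ell$ requires Boolean circuits of size at least $2^{\ell^\varepsilon}$. Then code equivalence for a family of posets can be decided in quasipolynomial time if and only if $s(P)\le(\log n)^{O(1)}$ on the family.
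\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{posetbound}(b) and needs no assumption. For necessity, fix $P$ and $\iota$ in a quasipolynomial algorithm. By Theorem~\ref{posetbound}(a), this gives a circuit of size $\exp((\log n)^{O(1)})$ for Hamming equivalence at length $s(P)$. Hence $s(P)^\varepsilon\le(\log n)^{O(1)}$.
\end{proof}

\section{Conclusion}

The level codes do not determine the equivalence class of a poset code. Over a fixed field, however, they are the only obstacle to computing that class in quasipolynomial time. In particular, a quasipolynomial test for Hamming equivalence would give one for every poset metric. We do not improve the worst-case exponent for the Hamming metric itself, and the hypothesis of Corollary~\ref{dich} is unproved. Two further questions remain: whether the dependence on $q$ can be made polynomial in $\log q$, and whether a reduction to the Hamming metric exists for poset-block metrics with blocks of unbounded dimension.

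\begin{thebibliography}{99}

\bibitem{BGL} R. A. Brualdi, J. S. Graves, and K. M. Lawrence, ``Codes with a poset metric,'' \emph{Discrete Math.}, vol. 147, 1995.

\bibitem{FF} L. V. Felix and M. Firer, ``Canonical-systematic form for codes in hierarchical poset metrics,'' \emph{Adv. Math. Commun.}, vol. 6, 2012.

\bibitem{Alves} M. M. S. Alves, ``A standard form for generator matrices with respect to the Niederreiter--Rosenbloom--Tsfasman metric,'' in \emph{Proc. IEEE ITW}, 2011.

\bibitem{FP} M. Firer and J. A. Pinheiro, ``Bounds for complexity of syndrome decoding for poset metrics,'' arXiv:1411.0724, 2014.

\bibitem{PF} J. A. Pinheiro and M. Firer, ``Canonical form of linear subspaces and coding invariants: the poset metric point of view,'' arXiv:1706.09996, 2017.

\bibitem{PR} E. Petrank and R. M. Roth, ``Is code equivalence easy to decide?'' \emph{IEEE Trans. Inf. Theory}, vol. 43, 1997.

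\bibitem{BCGQ} L. Babai, P. Codenotti, J. A. Grochow, and Y. Qiao, ``Code equivalence and group isomorphism,'' in \emph{Proc. SODA}, 2011.

\bibitem{Ben} H. Bennett \emph{et al.}, ``Asymptotic improvements to provable algorithms for the code equivalence problem,'' IACR ePrint 2025/187.

\bibitem{Survey} A.-L. Horlemann, A. Mazumder, M. Schaller, and V. Weger, ``A survey on code equivalence: the state-of-the-art and open questions,'' arXiv:2607.12870, 2026.

\bibitem{Ser} V. V. Sergeichuk, ``Canonical matrices for linear matrix problems,'' \emph{Linear Algebra Appl.}, vol. 317, 2000.

\bibitem{Luks92} E. M. Luks, ``Computing in solvable matrix groups,'' in \emph{Proc. FOCS}, 1992.

\bibitem{LM} E. M. Luks and T. Miyazaki, ``Polynomial-time normalizers,'' \emph{Discrete Math. Theor. Comput. Sci.}, vol. 13, 2011.

\bibitem{Bab16} L. Babai, ``Graph isomorphism in quasipolynomial time,'' in \emph{Proc. STOC}, 2016. See also H. A. Helfgott, \emph{Ast\'erisque}, vol. 407, pp. 135--182, 2019.

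\bibitem{Bab19} L. Babai, ``Canonical form for graphs in quasipolynomial time: preliminary report,'' in \emph{Proc. STOC}, 2019.

\bibitem{PFKH} L. Panek, M. Firer, H. K. Kim, and J. Y. Hyun, ``Groups of linear isometries on poset structures,'' \emph{Discrete Math.}, vol. 308, 2008.

\bibitem{FHL} M. Furst, J. Hopcroft, and E. M. Luks, ``Polynomial-time algorithms for permutation groups,'' in \emph{Proc. FOCS}, 1980.

\bibitem{BL} L. Babai and E. M. Luks, ``Canonical labeling of graphs,'' in \emph{Proc. STOC}, 1983.

\bibitem{Luks87} E. M. Luks, ``Computing the composition factors of a permutation group in polynomial time,'' \emph{Combinatorica}, vol. 7, 1987.

\bibitem{KaL} W. M. Kantor and E. M. Luks, ``Computing in quotient groups,'' in \emph{Proc. STOC}, 1990.

\bibitem{KL} P. Kleidman and M. Liebeck, \emph{The Subgroup Structure of the Finite Classical Groups}. Cambridge Univ. Press, 1990.

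\bibitem{Kan} W. M. Kantor, ``Sylow's theorem in polynomial time,'' \emph{J. Comput. Syst. Sci.}, vol. 30, 1985.

\bibitem{Ron} L. R\'onyai, ``Computing the structure of finite algebras,'' \emph{J. Symbolic Comput.}, vol. 9, 1990.

\bibitem{BMPW} J.-F. Biasse, G. Micheli, B. Prada, and P. Waitkevich, ``A search-to-decision reduction for the linear code equivalence problem,'' arXiv:2609.31517, 2026.

\bibitem{Maz} A. Mazumder, ``Search-to-decision reductions for the linear and general code equivalence problems,'' arXiv:2608.10967, 2026.

\bibitem{BOS} M. Bardet, A. Otmani, and M. Saeed-Taha, ``Permutation code equivalence is not harder than graph isomorphism when hulls are trivial,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{Mar} A. Mar\'oti, ``On the orders of primitive groups,'' \emph{J. Algebra}, vol. 258, 2002.

\bibitem{Luks82} E. M. Luks, ``Isomorphism of graphs of bounded valence can be tested in polynomial time,'' \emph{J. Comput. Syst. Sci.}, vol. 25, 1982.

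\end{thebibliography}

\end{document}
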